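# Bundle methods can be attracted to every nonminimizing stationary point of Nesterov's piecewise linear Chebyshev–Rosenbrock function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$ has $2^{n-1}-1$ Clarke stationary points with directions of linear descent. Gürbüzbalaban and Overton asked whether these points attract optimization algorithms in exact arithmetic. We prove that each of them does, for every $n\ge2$, for two proximal bundle methods that retain their cuts and use a sufficiently large proximal weight. The classical black-box method reaches the point exactly, in $n+1$ iterations, from an open set of starting points. It stays there if the subgradient returned at that point satisfies one linear inequality, a hypothesis that cannot be omitted. The second method shifts its cuts additively, has a descent parameter below $1/2$ and, for $n>2$, models the summands separately. It converges superlinearly to the point without ever meeting a point of nondifferentiability, from an open set whose volume stays bounded away from zero as the weight grows. Both results persist under small linear perturbations of the function.

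*Keywords:* Nonsmooth optimization; bundle methods; Clarke stationarity; Mordukhovich stationarity

## 1. Introduction

Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$, $n\ge 2$, is

$$f(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}\big|x_{i+1}-2|x_i|+1\big|. \tag{1}$$

The sum vanishes on the polygonal curve

$$S=\{x: x_{i+1}=2|x_i|-1,\ i=1,\dots,n-1\},$$

which passes through the minimizer $x^*=[1,\dots,1]^T$. We call $\bar x\in S$ a *corner* if $\bar x_j=0$ for some $j<n$. Gürbüzbalaban and Overton [1] proved that there are $2^{n-1}-1$ corners, that these are exactly the Clarke stationary points other than $x^*$, and that none is Mordukhovich stationary. If $\omega$ is the direction of the edge of $S$ that leaves a corner with $\omega_1=1$, then $f'(\bar x;\omega)=-1/4$.

Following an observation of Kiwiel, they found that a bundle code, gradient sampling and BFGS often terminate next to corners. Rounding error could be the cause, and higher precision seemed to help BFGS escape. They therefore asked whether the corners are points of attraction for any of these methods in exact arithmetic. Behind this lies a broader question: is Clarke stationarity, the conclusion of the classical convergence theorems [2,3], all that such methods can deliver, even from a random starting point?

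We show that every corner is a point of attraction for two proximal bundle methods. In both, cuts are retained and the proximal weight is sufficiently large.

The first is the black-box method with the locality measure of Mifflin and Kiwiel [2,3]; see also [4]. From an open set of starting points it takes $n$ null steps and then steps exactly onto the corner. It remains there if the subgradient $g$ returned at the corner satisfies $\langle g,\omega\rangle\ge1/2$ (Theorem 1). If (1) is differentiated with the common convention that $|\cdot|$ has derivative $1$ at zero, this inequality holds at $2^{n-2}-1$ corners.

The second method lowers each cut by a multiple of its squared distance from the current point, as in the downshifting technique discussed by Noll [5]. It keeps one model for each summand of (1); for $n=2$ a single black-box model gives the same iterates. With a constant weight and a descent parameter below $1/2$, it converges superlinearly to the corner from an open set whose volume is bounded below independently of the weight (Theorem 2). These runs evaluate only true gradients, so the choice of subgradients plays no role.

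Earlier work on avoiding nonminimizing points concerns mainly other methods. For generic linear perturbations of weakly convex or regular semialgebraic functions, proximal and stochastic subgradient methods avoid such points under suitable hypotheses [6–8]. The closest negative results are those of J. Li [9] and of S. Li and Hu [10]. They construct nonregular functions of two variables on which the subgradient method, with diminishing steps and bounded noise, is attracted to a point that is not Mordukhovich stationary. It is also shown in [10] that Gaussian noise prevents this. In our results the function is the one in [1], the dimension is arbitrary, and the methods enforce descent and choose their own steps. We know of no earlier proof that the corners of (1) attract any of the methods considered in [1].

Section 2 defines the methods and proves the two theorems. Section 3 examines the hypothesis on the subgradient in Theorem 1.

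## 2. Main results

We write $\partial^C$ and $\partial^M$ for the Clarke and Mordukhovich subdifferentials [11], $|\cdot|$ for the Euclidean norm, $e_1$ for the first coordinate vector and $\mathbf 1$ for the vector of ones. We consider the functions $f_\zeta=f+\langle\zeta,\cdot\rangle$ with $|\zeta|\le1$.

**Definition 1** (*Proximal bundle method*). Let $\phi=\sum_i\phi_i$, and let an oracle return $g_i(y)\in\partial^C\phi_i(y)$. Fix $0<m_L<m_R<1$ and $\gamma\ge0$. The method maintains a *center* $x$ and a finite set $Y\ni x$, which initially contains only the starting point. Put

$$E_i(x,y)=\phi_i(x)-\phi_i(y)-\langle g_i(y),x-y\rangle,$$

and define $\alpha_i(x,y)$ by one of

$$\alpha_i=\max\{|E_i|,\gamma|x-y|^2\}\quad(\textit{max rule}),\qquad \alpha_i=|E_i|+\gamma|x-y|^2\quad(\textit{sum rule}).$$

The model is

$$M(z)=\sum_i\max_{y\in Y}\big\{\phi_i(x)-\alpha_i(x,y)+\langle g_i(y),z-x\rangle\big\},$$

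and the affine functions in braces are its *cuts*. An iteration with weight $u>0$ computes the *trial point* $z$ minimizing $M(z)+\frac u2|z-x|^2$, and sets $v=M(z)-\phi(x)$. If $v=0$, the method stops and we regard the center as constant from then on. Otherwise it proceeds as follows.

1. If $\phi(z)\le\phi(x)+m_Lv$, then $z$ joins $Y$ and becomes the center (a *serious step*).
2. Failing this, if $y=z$ satisfies
$$\sum_i\big(-\alpha_i(x,y)+\langle g_i(y),z-x\rangle\big)\ge m_Rv, \tag{2}$$
then $z$ joins $Y$ and the center is kept (a *null step*).
3. Failing both, a line search examines the segment $(x,z]$. It either moves the center to a point of the segment with a lower value of $\phi$, or adds to $Y$ a point $y$ of the segment satisfying (2).

The *black-box* method treats $f_\zeta$ as one summand. The *termwise* method uses the $n$ summands of (1), with $\langle\zeta,\cdot\rangle$ added to the first.

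The details of the line search will not matter. Since $M(x)=\phi(x)$ and $u(x-z)\in\partial M(z)$, we always have

$$v\le-u|z-x|^2,\qquad |z-x|\le L/u,\qquad\text{where } L:=3n. \tag{3}$$

**Definition 2** (*Point of attraction*). A point $\bar x$ is a point of attraction if the centers converge to $\bar x$ from every starting point in some nonempty open set.

We begin with a normal form near a corner $\bar x$ with $\bar x_j=0$. Define linear forms

$$\rho_k(y)=y_{k+1}-2y_k\ \ (k<j),\qquad \rho_j(y)=-2y_j,$$
$$\rho_{j+1}(y)=y_{j+1},\qquad \rho_k(y)=y_k-2y_{k-1}\ \ (j+1<k\le n),$$

and put $\psi=\rho_{j+1}+|\rho_j|$. Write $\rho(y)=P^Ty$. The matrix $P$ is invertible and, with $\lambda_0=\lambda_{n+1}=0$,

$$(P\lambda)_l=\lambda_{l-1}-2\lambda_l\ \ (l\le j),\qquad (P\lambda)_l=\lambda_l-2\lambda_{l+1}\ \ (l>j). \tag{4}$$

**Lemma 1.** *Let $\pi_1=1$, $\pi_{j+1}=-1$ and $\pi_{i+1}=\pi_i\operatorname{sign}(\bar x_i)$ for $i\ne j$. Put $y_i=\pi_i(x_i-\bar x_i)$. For $|y|<R:=2^{1-j}$ we have $f(x)-f(\bar x)=h(y)$, where*

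$$\begin{aligned}h(y)&=-\tfrac14y_1+\sum_{i\ne j}|y_{i+1}-2y_i|+\big|y_{j+1}+2|y_j|\big|\\&=\sum_{k\le j}2^{-k-2}\rho_k+\sum_{k\ne j,j+1}|\rho_k|+|\psi|.\end{aligned} \tag{5}$$

*Every $g\in\partial^Ch(y)$ satisfies $\langle g,y\rangle=h(y)$ and has the form $g=-e_1/4+P\sigma$ with $\sigma\in[-1,1]^n$. Each of the formulas*

$$\sigma_k=\operatorname{sign}\rho_k\ \ (k\ne j,j+1),\qquad \sigma_{j+1}=\operatorname{sign}\psi,\qquad \sigma_j=\operatorname{sign}(\psi\rho_j)$$

*holds whenever its right side is nonzero.*

**Proof.** For $i<j$, the number $\bar x_i$ is an odd multiple of $2^{i-j}$ in $(-1,1)$. For $i>j$ it is $\pm1$. Hence $x_1<1$ in the stated ball, and no $x_i$ with $i\ne j$ changes sign there. Substitution gives the first line of (5). The second follows from $y_1=-\sum_{k\le j}2^{-k}\rho_k$. The remaining assertions hold for gradients by differentiation and homogeneity, and they pass to limits and convex combinations. □

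All $\sigma\in\{-1,1\}^n$ occur near $0$, so $0$ is interior to $\partial^Cf(\bar x)$. The closed set $\partial^Mf(\bar x)$ does not contain $0$ [1, Theorem 3]. For small $\zeta$, therefore, $\bar x$ is still Clarke stationary for $f_\zeta$, is not Mordukhovich stationary, and has the descent direction $\omega$.

In the proofs below we write all points, and $\zeta$, in the coordinates of Lemma 1, and we multiply points and function values by $u$. The objective becomes $h_\zeta=h+\langle\zeta,\cdot\rangle$ on the ball of radius $uR$. A weight $\kappa u$ becomes $\kappa$, and $\gamma$ becomes

$$\varepsilon=\gamma/u.$$

**Theorem 1.** *Let $\bar x$ be a corner and let $\Lambda\ge1$. There are $\eta,u_0>0$ such that, for every $\gamma\ge0$ and $u\ge u_0(1+\gamma)$, some nonempty open set $U$ has the following property. Apply the black-box method with the max rule to $f_\zeta$, $|\zeta|<\eta$, from a point of $U$, with any oracle, any $0<m_L<m_R<1$ and any weights in $[u,\Lambda u]$.*

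*(a) The first $n$ iterations are null steps, and the next is a serious step to $\bar x$.*

*(b) If the oracle returns $g+\zeta$ at $\bar x$, where $\langle g,\omega\rangle\ge1/2$, then the center never leaves $\bar x$.*

**Proof.** We rescale as above. The starting point $x$ will have norm at most $1$, so by (3) all points considered lie in the ball of radius $uR$ when $u$ is large.

*Step 1: a nearest point problem.* Suppose that $\alpha(x,y)=E(x,y)$ for all $y\in Y$; this is verified in Step 4. By Lemma 1 the cuts are then the linear functions $\langle g(y),\cdot\rangle$. By duality, the trial point $z$ for weight $\kappa\in[1,\Lambda]$ is such that $\kappa z$ is the point of least norm in

$$\{c-P\sigma:\sigma\in\operatorname{conv}\Sigma\},\qquad c=\kappa x+e_1/4-\zeta, \tag{6}$$

where $\Sigma$ is the set of vectors $\sigma$ returned so far. The null steps thus resemble Wolfe's nearest point algorithm [12].

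We will start where $\sigma=-\mathbf 1$. Say that $\sigma$ has *type* $k\ge1$ if $\sigma_k=-1$ and $\sigma_l=1$ for all $l>k$, and that $\mathbf 1$ has type $0$. We will show that the trial points return, in order, vectors $\sigma^0,\dots,\sigma^{n-1}$ of types $0,\dots,n-1$.

*Step 2: independence of the oracle.* Let $\Sigma=\{-\mathbf 1,\sigma^0,\dots,\sigma^k\}$, where $\sigma^l$ has type $l$. Its affine hull is the subspace $\{\sigma_{k+1}=\dots=\sigma_n\}$. Put

$$p=P\mathbf 1=[-2,-1,\dots,-1,1]^T.$$

If the convex hull in (6) is replaced by the affine hull, the point of least norm is the orthogonal projection $y$ of $c$ on

$$W_k=\{y:\rho_1(y)=\dots=\rho_k(y)=0,\ \langle p,y\rangle=0\}.$$

Write $y=c+P\lambda$, where $\lambda_{k+1}=\dots=\lambda_n=:s$, and put $\mu_l=\lambda_l-s$. Both $y$ and $\lambda$ are linear in $c$, and neither depends on the unspecified entries of the $\sigma^l$.

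We claim that $-\lambda\in\operatorname{conv}\Sigma$, and hence $\kappa z=y$, provided that

$$s>0,\qquad \mu_l>\sum_{i=l+1}^k\mu_i\ \ (1\le l\le k),\qquad s+\sum_{l=1}^k\mu_l<1. \tag{7}$$

To see this, define $\theta_k,\dots,\theta_1$ successively by

$$\theta_l+\sum_{i=l+1}^k\theta_i\frac{1-\sigma^i_l}{2}=\frac{\mu_l}{2}.$$

Backward induction and (7) give $0<\theta_l\le\mu_l/2$. Thus $\theta_0:=(1-s)/2-\sum_{l=1}^k\theta_l$ is positive. Comparing coordinates shows that

$$-\lambda=\frac{1+s}{2}(-\mathbf 1)+\sum_{l=0}^k\theta_l\sigma^l,$$

which is a convex combination. This proves the claim.

A sufficient condition for (7) is

$$s>0,\qquad\lambda_1\le1/8,\qquad \lambda_l\ge2\lambda_{l+1}\ \ (1\le l\le k). \tag{8}$$

Indeed, (8) gives $\lambda_l\ge\lambda_{l+1}+\dots+\lambda_k+2s$ for $l\le k$, and $\sum_{l\le k+1}\lambda_l\le1/4$.

*Step 3: the projections.* Let $T_l=0$ for $l\le j$ and $T_l=2^{l-j-1}$ for $l>j$. We will start near $-\tau T$ for a small $\tau>0$. Note that $h(-\tau T)=\tau$.

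The first trial point satisfies $\kappa z=c+p$. For $c=e_1/4$ this is $[-7/4,-1,\dots,-1,1]^T$. There $h>0$, $\psi>0$ and $\rho_l>0$ for $l\ne j+1$, so the oracle returns type $0$.

Next let $0\le k<j$ and $c=e_1/4$, and put $\nu=n-k-1\ge1$. By (4) and the equations of $W_k$,

$$y=[t,2t,\dots,2^kt,\ sp_{k+2},\dots,sp_n]^T,\qquad 2^{k+1}t=\nu s.$$

The space $W_k$ is not orthogonal to $e_1$, so $t/4=\langle c,y\rangle=|y|^2>0$. By (4), $\lambda_1=1/8-t/2$ and $\lambda_l-2\lambda_{l+1}=y_{l+1}>0$ for $1\le l\le k$. Hence (8) holds. The signs at $y$ are as follows.

- If $k+1<j$, then $\rho_{k+1}=-(\nu+1)s$ and $\psi\ge s$. Also $\rho_l\ge s$ for all $l>k+1$ other than $j+1$.
- If $k+1=j$, then $\rho_j=-\nu s$ and $\rho_l\ge s$ for $l>j+1$. Also $\psi=(\nu-1)s$ if $\nu\ge2$, and $\psi=2s$ if $\nu=1$.

In both cases the oracle returns type $k+1$, and $h(y)\ge\nu s/2-t/4>0$.

Finally let $j\le k\le n-1$ and $c=e_1/4-\beta T$ with $\beta>0$. Since $\sum_{l>k}p_lT_l=T_{k+1}$, we obtain

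$$y_l=0\ \ (l\le k),\qquad y_l=-\beta T_l+sp_l\ \ (l>k),\qquad s=\frac{\beta T_{k+1}}{n-k}.$$

By (4), $\lambda_l=2^{-l-2}$ for $l\le j$, and $\lambda_l-2\lambda_{l+1}=\beta T_l$ for $j<l\le k$. In particular $\lambda_{j+1}=O(\beta)$, so (8) holds for small $\beta$. If $k\le n-2$, then

$$\rho_{k+1}=-\beta T_{k+1}-s<-\beta,\qquad \rho_l\ge s\ \ (l>k+1).$$

The oracle therefore returns type $k+1$, and $h(y)>\beta$. If $k=n-1$, then $W_k=\{0\}$, so $y=0$ for every $c$.

*Step 4: the open set.* We need three kinds of strict inequalities: those in (7), those determining the types, and $h_\zeta(z)>h_\zeta(x)>0$ for the first $n$ trial points. By Step 3, with $\beta=\kappa\tau$, we can fix a small $\tau$ for which they all hold at $x=-\tau T$, $\zeta=0$, for every $\kappa\in[1,\Lambda]$. By compactness they persist for $x$ in a neighborhood $V$ of $-\tau T$ and for $|\zeta|<\eta$.

The point $-\tau T$ lies in the closure of the open cone

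$$\{x:\rho_l(x)<-\rho_j(x)<0\ \text{ for all }l\ne j\}.$$

Let $U$ be an open ball whose closure lies in both $V$ and this cone. At $x\in U$ we have $\sigma=-\mathbf 1$. A point $y$ returning any of the types $0,\dots,n-1$ has $\sigma_n=1$, so

$$E(x,y)=-\sum_l(1+\sigma_l)\rho_l(x)\ge-2\rho_n(x)-2\rho_j(x)\ge E_0>0,$$

where $E_0$ depends only on $U$. If $\varepsilon L^2\le E_0$, then $\alpha=E$ at these points. This justifies Step 1 inductively.

At each of the first $n$ trial points the descent test fails, and the left side of (2) equals $h_\zeta(z)-h_\zeta(x)>0$. These are null steps. The next trial point is $0$, with $v=-h_\zeta(x)$, and it is accepted. This proves (a).

*Step 5: remaining at the corner.* In our coordinates, $\rho_j(\omega)=\rho_{j+1}(\omega)=-2^j$ and the other $\rho_l(\omega)$ vanish. Let $d\ne0$ satisfy $h(d)\le0$, and put $N=\sum_{l\ne j,j+1}|\rho_l(d)|$. By (5), $\rho_j(d)=-2^j\theta$ for some $\theta>0$, and

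$$\tfrac78N+|\psi(d)|\le\theta/4.$$

The vector $d'=d-\theta\omega$ has $\rho_j(d')=0$ and $\rho_{j+1}(d')=\psi(d)$, and its other $\rho_l$ are those of $d$. Hence every $g\in\partial^Ch(0)$ satisfies

$$|\langle g,d'\rangle|\le\tfrac98N+|\psi(d)|\le\tfrac9{28}\theta.$$

If $\langle g,\omega\rangle\ge1/2$, it follows that $\langle g,d\rangle>0$. The unit sphere and the set of such $g$ are compact. After decreasing $\eta$, we therefore have

$$d\ne0,\quad h_\zeta(d)\le0\quad\Longrightarrow\quad\langle g+\zeta,d\rangle>0.$$

While the center is $0$, its own cut gives $M\ge\langle g+\zeta,\cdot\rangle$. Unless the method stops, each trial point satisfies $\langle g+\zeta,z\rangle\le v<0$. Thus $h_\zeta>0$ on the whole segment $(0,z]$, and the center cannot move. □

We turn to the termwise method with the sum rule, $\gamma>0$ and a constant weight, rescaled to $1$. Put $q=-e_1/4+\zeta$ and $r_i(y)=y_{i+1}-2y_i$ for $1\le i<n$. Define

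$$A=-r_j,\qquad B=r_j,\qquad D=r_j+4y_j,\qquad Q=\{y:y_j\ge0,\ y_{j+1}\le0\}.$$

Outside $Q$, the summand $\big|y_{j+1}+2|y_j|\big|$ equals $\max\{A,B,D\}$. There $h_\zeta$ agrees with the convex function

$$\hat h(y)=\langle q,y\rangle+\sum_{i\ne j}|r_i|+\max\{A,B,D\}.$$

By the expression for $y_1$ in the proof of Lemma 1,

$$\hat h(y)\ge\tfrac78\sum_{i\ne j}|r_i|+\max\{A,B,D\}-2^{-j-1}y_j-|\zeta||y|. \tag{9}$$

Since $\max\{A,B,D\}\ge\max\{|r_j|,2y_j\}$, there is $c_1>0$ such that $\hat h(y)\ge c_1|y|$ for all small $\zeta$. Equivalently, $\partial\hat h(0)$ contains the ball of radius $c_1$ about $0$. A run that stays outside $Q$ thus sees a convex function with a sharp minimum at the corner.

Call $y$ an *$A$-point* if $y\notin Q$, $r_i(y)\ne0$ for $i\ne j$, and $A(y)$ is strictly the largest of $A(y),B(y),D(y)$. Define $B$-points and $D$-points likewise. If $Y$ consists of such points, all the errors $E_i$ are nonnegative, and

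$$M=\langle q,\cdot\rangle+\sum_{i\ne j}\max\{r_i-\delta_i^+,-r_i-\delta_i^-\}+\max\{A-a,\,B-b,\,D-d\}.$$

Each *shift* $\delta_i^\pm,a,b,d$ is $\varepsilon$ times the squared distance from the center to the nearest point of $Y$ at which that piece is active. It is $+\infty$ if there is no such point.

When all shifts are finite, $M$ has a vertex $z$ determined by

$$2r_i(z)=\delta_i^+-\delta_i^-\ \ (i\ne j),\qquad 4z_j=d-b,\qquad 2z_{j+1}=d-a. \tag{10}$$

We use three facts about it.

- Since $\partial M(z)=\partial\hat h(0)$, the vertex is the trial point whenever $|x-z|\le c_1$.
- The largest of $A,B,D$ at $z$ is the one with the largest shift.
- The vertex lies in $Q$ only if $a\ge d\ge b$.

So the method renews the cut that was obtained farthest away, and renewal in the cyclic order $A,B,D$ never leads into $Q$. The next lemma shows that this order sustains itself. Its rate of convergence is analogous to that of the bundle Newton method of Lewis and Wylie [13] near a minimizer.

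Assume from now on that $m_L<1/2$, and fix $\xi\in(\sqrt2,2)$ with $(1-m_L)\xi^2>2$.

**Lemma 2.** *The following holds for every sufficiently small $\eta>0$ and all $|\zeta|\le\eta$. Suppose that $Y$ consists of $A$-, $B$- and $D$-points. Suppose that it contains an $A$-point $X_A$, a $B$-point $X_B$ and a $D$-point $X_D$, the last being the center, such that*

1. *$|X_A|\ge\xi|X_B|$, $\ |X_D|\le\eta|X_B|$, $\ \varepsilon|X_A|^2\le\eta|X_D|$ and $|X_D|\le\eta$;*
2. *$r_i(X_B)\,r_i(X_D)<0$ for all $i\ne j$;*
3. *every other point of $Y$ has norm at least $\frac54|X_A|$.*

*Then the next three steps are serious, and they produce points $X_A',X_B',X_D'$ for which the same hypotheses hold. These points have norm at most $|X_D|/2$, and $|X_D'|\le C\varepsilon|X_D|^2$, where $C$ depends only on $n$.*

**Proof.** The symbols $O$ and $o$ refer to $\eta\to0$, uniformly in $\varepsilon$, $\zeta$ and $Y$. Put

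$$a_0=\varepsilon|X_A|^2,\qquad b_0=\varepsilon|X_B|^2,\qquad d_0=\varepsilon|X_D|^2.$$

Then $a_0\ge\xi^2b_0$, $d_0\le\eta^2b_0$ and $a_0\le\eta|X_D|$. For a center of norm at most $|X_D|$, the points in hypothesis 3 are farther away than $X_A,X_B,X_D$. They therefore do not affect $a,b,d$.

Suppose that $r_i$ has opposite signs at the center $x$ and at some $x^-\in Y$. One of $\delta_i^\pm$ is then zero, and the other lies in $(0,\varepsilon|x-x^-|^2]$. By (10), $r_i(z)$ has the sign opposite to $r_i(x)$. We use this first with $x^-=X_B$, and afterwards with $x^-$ the previous center. It shows that hypothesis 2 propagates.

By (10), the quantities $|z|$, $\hat h(z)$ and $|M(z)|$ are bounded by a constant times the largest shift. In each step below this gives $|x-z|=O(\eta)$, so the vertex is the trial point. For $z\notin Q$, the descent test reads

$$\hat h(z)-m_LM(z)\le(1-m_L)\hat h(x). \tag{11}$$

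*First step.* Here $a=(1+o(1))a_0$, $b=(1+o(1))b_0$, $d=0$ and $\delta_i^\pm=O(b_0)$. Since $a>b>d$, the vertex $X_A'$ is an $A$-point, and

$$(\tfrac12-o(1))a_0\le|X_A'|=O(a_0)=O(\eta|X_D|).$$

As $\hat h(X_D)\ge c_1|X_D|$, inequality (11) holds. We have $A(X_A')=(a-b)/2$, so (9) gives

$$\hat h(X_A')\ge\tfrac12(a_0-b_0)+2^{-j-3}b_0-o(a_0).$$

*Second step.* Now $a=0$, $b=(1+o(1))b_0$, $d=(1+o(1))d_0$ and $\delta_i^\pm=O(d_0)$. Since $b>d>a$, the vertex is a $B$-point. By (10),

$$X_B'=-\tfrac14b_0\,[2^{1-j},\dots,\tfrac12,1,0,\dots,0]^T+o(b_0),$$

with the entry $1$ in position $j$. Hence $0.2\,b_0\le|X_B'|\le0.3\,b_0$, which implies $|X_A'|\ge\xi|X_B'|$. Moreover,

$$\hat h(X_B')=(\tfrac12+2^{-j-3}+o(1))b_0,\qquad M(X_B')=(-\tfrac12+2^{-j-3}+o(1))b_0.$$

The right side of (11) therefore exceeds the left by at least

$$\tfrac12(1-m_L)a_0-b_0-o(a_0),$$

which is positive by the choice of $\xi$.

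*Third step.* Now $b=0$ and $d=(1+o(1))d_0$, while $a$ and the $\delta_i^\pm$ are at most $4\varepsilon|X_A'|^2=O(\eta^2d_0)$. The vertex $X_D'$ is a $D$-point with $d_0/5\le|X_D'|=O(d_0)$. Since $d_0=o(b_0)$, inequality (11) holds.

Finally, both $|X_D'|/|X_B'|$ and $\varepsilon|X_A'|^2/|X_D'|$ are $O(\eta^2)$, and so are at most $\eta$. All older points have norm at least $|X_D|\ge2|X_A'|$. This gives hypotheses 1 and 3 for the new points, and the stated bounds. □

It remains to reach the situation of Lemma 2 from a single starting point. Where $y_j<0$, the function $h_\zeta$ agrees, summand by summand, with

$$H(y)=\langle q,y\rangle+\sum_{i=1}^{n-1}|r_i(y)|.$$

Let $w$ be the unit vector in the direction $[1,2,\dots,2^{n-1}]^T$, which spans $\{r=0\}$. Put $\ell=-\langle q,w\rangle$. For small $\zeta$ we have $\ell_0\le\ell\le1$, where $\ell_0>0$ depends only on $n$. When the termwise method is applied to $H$, every trial point satisfies

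$$\langle z-x,w\rangle=\ell. \tag{12}$$

If a run meets no *kink*, that is, no point where some $r_i$ vanishes, then translating its starting point along $w$ translates the whole run. We denote the successive distinct centers by $x^0,x^1,\dots$.

**Lemma 3.** *Let $\varepsilon$ and $|\zeta|$ be sufficiently small, depending only on $n,m_L,m_R$, and let $K\ge1$. For almost every vector $r(x^0)$ in the box*

$$50^iK<r_i(x^0)<2\cdot50^iK,\qquad i=1,\dots,n-1,$$

*the termwise method applied to $H$ meets no kink, needs no line search and takes at most $n-1$ null steps. All its points satisfy $|r_i|\le50^nK$. From the center with index $k_0=\lceil50^nK\rceil$ onward, all steps are serious, each $r_i$ alternates in sign, and $|r_i|\le(41L)^2\varepsilon$.*

**Proof.** Put $\varepsilon'=(41L)^2\varepsilon$ and assume $\varepsilon'<1$. We first follow a run for as long as it meets no kink.

The model of $|r_i|$ is $\max\{r_i-\delta_i^+,-r_i-\delta_i^-\}$, now also for $i=j$. Its break point is $\kappa_i=(\delta_i^+-\delta_i^-)/2$, which may be infinite. Optimality gives $z=x-q-\sum_i\lambda_i\nabla r_i$ with $|\lambda_i|\le1$, where $\lambda_i=\operatorname{sign}(r_i(z)-\kappa_i)$ unless $r_i(z)=\kappa_i$. The Gram matrix of the $\nabla r_i$ is tridiagonal, with diagonal entries $5$ and off-diagonal entries $-2$. Consequently

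$$|r_i(z)-r_i(x)+5\lambda_i|\le9/2.$$

In particular $|r_i(z)-r_i(x)|<10$. If $r_i(x)>0$, then $\kappa_i<0$, and $r_i(z)<\kappa_i$ is impossible. So one of the following holds:

- (I) $r_i(z)=\kappa_i$;
- (II) $\lambda_i=1$ and $\kappa_i<r_i(z)\le r_i(x)-1/2$.

The symmetric alternatives hold if $r_i(x)<0$.

Call the index $i$ *captured* if $|r_i(x)|<1/2$ and $\delta_i^\pm\le\varepsilon'$. In that case either alternative gives $r_i(z)r_i(x)<0$ and $|r_i(z)|\le\varepsilon'/2$. A captured index therefore stays captured, and $r_i$ alternates in sign along the centers.

Let $x^{m_i}$ be the center from which a trial point with $r_i\le0$ is first generated. The bounds above give

$$5\cdot50^{i-1}K-1\le m_i\le4\cdot50^iK,\qquad r_i(x^{m_i})<10.$$

Within $20$ further serious steps, $r_i$ changes sign at the center and takes a value of modulus less than $10$. Within another $20$ it changes sign again. During this period, once the trial point just mentioned has joined $Y$, both signs occur within distance $41L$ of the center. Hence $\delta_i^\pm\le\varepsilon'$. At the second change of sign, $|r_i|\le|\kappa_i|\le\varepsilon'/2$. Thus $i$ is captured by the center with index $m_i+40$. This index is less than $k_0$, and less than $m_{i+1}$ if $i<n-1$.

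It follows that $H(z)-M(z)\le n\varepsilon'$ at every trial point, except at the $n-1$ points where some $r_i$ is negative for the first time. By (3) and (12), $-v\ge\ell_0^2$. For small $\varepsilon$, all steps but the exceptional ones are therefore serious. If an exceptional step fails the descent test, the left side of (2) is

$$H(z)-H(x)-n\varepsilon|z-x|^2>(m_L+n\varepsilon)v\ge m_Rv,$$

so it is a null step. All the assertions now follow for runs that meet no kink.

Suppose that the first kink is a trial point with $r_i(z)=0$. Then $i$ is not yet captured. If alternative (I) had occurred earlier for $i$, it would have occurred after the exceptional step for $i$ and before that for any later index. That step would have been serious and would have captured $i$. Hence every iteration so far, including the present one, had $\lambda_i=\pm1$.

Fix $r_l(x^0)$ for $l\ne i$, the finite list of these signs $\lambda_i$, and the list of serious and null outcomes. Each trial point also solves the subproblem in which the model of $|r_i|$ is replaced by $\lambda_ir_i$. The other models depend only on the values $r_l$, $l\ne i$, at earlier points and on the distances between those points. By induction, all displacements $z-x^0$ are determined without reference to $r_i(x^0)$. The equation $r_i(z)=0$ thus allows only one value of $r_i(x^0)$.

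There are countably many lists. The set of vectors $r(x^0)$ leading to a kink is a countable union of semialgebraic sets, so it is measurable, and it is null by Fubini's theorem. □

**Theorem 2.** *Let $\bar x$ be a corner, let $\gamma>0$, $0<m_L<1/2$ and $m_L<m_R<1$. There are $\eta,u_0,c_0>0$ with the following property. For every constant weight $u\ge u_0$ and every $|\zeta|<\eta$, the unit ball about $\bar x$ contains an open set of volume at least $c_0$ from which the termwise method with the sum rule, applied to $f_\zeta$,*

*(a) calls the oracle only at points where every summand is differentiable;*

*(b) never stops, needs no line search, and takes at most $n-1$ null steps;*

*(c) generates centers converging to $\bar x$ with R-order at least $2^{1/3}$.*

*For $n=2$, the same holds for the black-box method with the sum rule.*

**Proof.** Fix a small $\eta$ for which Lemmas 2 and 3 apply. Put $K=\delta u$, where $\delta>0$ is small and independent of $u$. Consider rescaled starting points such that $r(x^0)$ satisfies the conclusion of Lemma 3 and

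$$\langle x^0,w\rangle=-t,\qquad uR/4<t<uR/2.$$

We first follow the run on $H$. The points generated up to $x^{k_0}$ lie within $O(\delta u)$ of $-tw$. For small $\delta$ and large $u$, they therefore have $y_j<0$ and norms between $uR/8$ and $uR$, and $k_0+3<uR/4$. By (12), the later points are

$$x^k=(k\ell-t)w+O(\varepsilon).$$

Retain those $t$ for which some $k$ satisfies

$$\theta:=k-t/\ell\in(\eta/8,\eta/4),\qquad r_j(x^{k-1})>0. \tag{13}$$

Such a $k$ exceeds $k_0+3$. The signs of $r_j$ alternate from $k_0$ onward and do not depend on $t$, so the second condition only fixes the parity of $k$. For large $u$, at least the fraction $\eta/20$ of the values of $t$ is retained.

Take $u$ large, so that $\varepsilon$ is small compared with $\eta^2$. All points preceding $x^k$ then have $y_j<0$. The runs on $H$ and on $h_\zeta$ therefore agree up to and including the computation of the trial point $x^k$. Set

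$$X_A=x^{k-2},\qquad X_B=x^{k-1},\qquad X_D=x^k=\theta\ell w+O(\varepsilon).$$

By (13), $X_A$ is an $A$-point and $X_B$ is a $B$-point. The coordinates $j$ and $j+1$ of $X_D$ are positive and of order $\eta$, while $r_j(X_D)=O(\varepsilon)$. Hence $X_D$ is a $D$-point. Both $\hat h(X_D)$ and $M(X_D)$ are $O(\eta)$, whereas $\hat h(X_B)\ge c_1\ell_0/2$. The step to $X_D$ is thus serious for $h_\zeta$ as well.

For $0\le l\le k-k_0$ we have $|x^{k-l}|=|l-\theta|\ell+O(\varepsilon)$. Moreover,

$$\frac{2-\theta}{1-\theta}>2>\xi,\qquad\frac{\theta}{1-\theta}<\frac\eta2,\qquad\frac{3-\theta}{2-\theta}>\frac32.$$

Hypotheses 1 and 3 of Lemma 2 follow for large $u$. Hypothesis 2 follows from the alternation of signs.

Lemma 2 now applies indefinitely, which proves (a) and (b). Every three steps, the number $C\varepsilon|X_D|$ is at least halved and is also bounded by the square of its previous value. The intermediate centers have norm less than the preceding $|X_D|$. This proves (c).

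In the linear coordinates $(r,t)$, the retained starting points have measure at least a positive constant times $K^{n-1}u=\delta^{n-1}u^n$. Undoing the rescaling leaves a lower bound $c_0$ independent of $u$ and $\zeta$. For fixed $u$ and $\zeta$, the retained set is defined by conditions on a bounded number of iterations, so it is semialgebraic. Its interior therefore has the same measure.

If $n=2$, the first summand is affine in the region visited and contributes nothing to the linearization errors. The black-box and termwise models then coincide, and the termwise test (2) implies the black-box test. The two runs are identical. □

## 3. The role of the oracle

The runs in Theorem 2 do not depend on the choice of subgradients. In Theorem 1, arrival at the corner does not depend on it either, but the hypothesis for remaining there does. We first show that this hypothesis is met by an ordinary implementation of (1).

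**Corollary 1.** *Apply the black-box method with the max rule to $f$, with a sufficiently large constant weight.*

*(a) There is an oracle, returning only limits of gradients, for which all $2^{n-1}-1$ corners are points of attraction.*

*(b) Suppose that the oracle differentiates (1) by the chain rule, taking the derivative of $|\cdot|$ at $0$ to be $1$. Then every corner with an odd number of negative entries among $\bar x_1,\dots,\bar x_{j-1}$ is a point of attraction. There are $2^{n-2}-1$ such corners.*

**Proof.** For (a), let the oracle return at each corner the gradient limit with $\sigma=-\mathbf 1$. It satisfies $\langle g,\omega\rangle=2^{j+1}-1/4$, so Theorem 1 applies.

For (b), use the original coordinates. We have $\omega_j=2^{j-1}\pi_j$ and $\omega_{j+1}=2^j$, where $\pi_j=\prod_{i<j}\operatorname{sign}(\bar x_i)$. The terms of the sum in (1) with $i\ne j$ contribute nothing to $\langle g,\omega\rangle$. Hence

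$$\langle g,\omega\rangle=-\tfrac14+\omega_{j+1}-2\omega_j=-\tfrac14+2^j(1-\pi_j),$$

which exceeds $1/2$ when $\pi_j=-1$. The corners with $\bar x_j=0$ correspond bijectively to the sign patterns of $\bar x_1,\dots,\bar x_{j-1}$. The number with $\pi_j=-1$ is therefore $\sum_{j=2}^{n-1}2^{j-2}=2^{n-2}-1$. □

Some hypothesis on the oracle is necessary. If the derivative of $|\cdot|$ at $0$ is taken to be $0$, the oracle returns $-e_1/4$ at every corner, and the outcome can be different.

**Proposition 1.** *Apply the black-box method to $f$ with $\gamma>0$ and a constant weight $u>L$. Suppose that the oracle returns $-e_1/4$ at the corner $\bar x=[0,-1,1,\dots,1]^T$. If $\bar x$ becomes the center, then after finitely many further iterations the center moves to a point with a lower value of $f$.*

**Proof.** We use the coordinates of Lemma 1, with $j=1$ and $R=1$, and do not rescale. Suppose that the center remains at $0$. Since $M(z)\ge-z_1/4$, every trial point with $v<0$ has a positive first coordinate. So does every point subsequently added to $Y$. At such a point $\sigma_1=-\sigma_2$, and hence $\langle g,\omega\rangle=-1/4$.

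The finitely many earlier points other than $0$ have $\alpha>0$. There is therefore a small $\theta>0$ such that, at all later iterations,

$$M(\theta\omega)\le-\theta/4,\qquad v\le-\theta/4+\tfrac u2\theta^2|\omega|^2<0.$$

In particular, the method does not stop. Let $z_k$ and $v_k$ denote the successive trial points and values of $v$. For $l>k$, the cut added at iteration $k$ and inequality (2) give

$$v_l\ge m_Rv_k-L|z_l-z_k|.$$

The pairs $(z_k,v_k)$ are bounded. Along a convergent subsequence we obtain $\bar v\ge m_R\bar v$ for a limit $\bar v<0$, which is impossible. □

## 4. Conclusion

The attraction question of [1] has an affirmative answer for the bundle methods studied here. In every dimension, and under the hypotheses of Theorem 1 or Theorem 2, each nonminimizing Clarke stationary point of $f$ attracts an open set of starting points in exact arithmetic. For these methods, Clarke stationarity of limits cannot be strengthened to Mordukhovich stationarity. This remains so for piecewise linear functions of two variables, even if one discards a null set of starting points and a null set of linear perturbations. Theorem 2 also shows that superlinear convergence, with every step eventually accepted, does not certify that the limit is a local minimizer.

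The results have limits. They require a large proximal weight, and they concern Definition 1 rather than the particular code used in [1]. The volume bound in Theorem 2 depends on $n$ and is not an estimate of observed failure rates. For $n>2$, we have not proved attraction for a black-box method without a hypothesis on the oracle. Finally, our arguments rely on the cutting-plane model and do not decide the corresponding questions for BFGS or gradient sampling.
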